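# Gaussian Width Replaces the Dimension in Projection-free Online Exp-concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with exp-concave losses over a set that is accessible only through a linear optimization oracle (LOO). Existing fast rates for this problem either depend on the ambient dimension or assume that the gradients lie near a low-dimensional subspace. We show that both can be replaced by the Gaussian width $w$ of the feasible set, which is $O(\sqrt{\log n})$ for the simplex in $\mathbb R^n$.

For every horizon $T$ and budget $Q\ge T$, we give a randomized Newton-type algorithm that makes $O(Q)$ LOO calls and has expected regret
$$\widetilde O\big((w^2T)^{1/3}+T(w/Q)^{1/3}\big).$$
The losses may be nonsmooth and adaptively chosen, and their gradients may have full rank. Both terms are optimal up to logarithmic factors for $\sqrt{\log Q}\lesssim w\le T^{1/4}$. On high-dimensional sets of small width, the first term improves on the rate $\min\{\sqrt T,n\log T\}$ of the standard projection-based methods.

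With $O(T)$ calls the optimal regret is thus $\widetilde\Theta(w^{1/3}T^{2/3})$. Against an oblivious adversary, we show that it drops to $\widetilde\Theta(\sqrt{wT})$ for smooth losses, and to $\widetilde\Theta(w^{2/3}T^{1/3})$ for online regression.

## 1 Introduction

In online convex optimization (OCO), a learner picks points from a convex compact set $\mathcal K\subset\mathbb R^n$ for $T$ rounds and competes with the best fixed point in hindsight. Online Gradient Descent (OGD) has regret $O(\sqrt T)$ (Zinkevich, 2003). For exp-concave losses, Online Newton Step (ONS) has regret $O(n\log T)$ (Hazan et al., 2007). Both methods project onto $\mathcal K$, which is expensive for many sets of interest. Projection-free methods use a linear optimization oracle (LOO) instead (Hazan and Kale, 2012).

Garber and Kretzu (2023) initiated the study of LOO-based algorithms for exp-concave losses. For smooth losses and $O(T)$ calls they obtained regret $\widetilde O(n^{2/3}T^{2/3})$. Since projection-free methods are meant for high dimensions, they focused on removing $n$, and did so when the gradients approximately span a low-dimensional subspace. They left two questions open:

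1. Can a dimension-independent $T^{2/3}$ rate be obtained without smoothness, exp-concavity or low-dimensional gradients?
2. Can curvature give a rate faster than $T^{2/3}$?

Recent lower bounds show that some structure is needed. Over all sets and dimensions, the optimal regret for convex losses with $Q$ calls is $\Theta(\sqrt T+T/Q^{1/4})$ (Aggarwal, 2026; see also Weibel et al., 2026, and Sinha, 2026).

We show that the feasible set alone can supply this structure. The relevant quantity is its *Gaussian width*
$$w(\mathcal K)=\mathbb E\max_{x\in\mathcal K}Z^\top x,\qquad Z\sim\mathcal N(0,I).$$
Inside the unit ball the width is at most $\sqrt n$, and it is much smaller for the standard domains of LOO-based methods. It is at most $\sqrt{2\log N}$ for a polytope with $N$ vertices, and at most $2\sqrt k$ for the nuclear-norm ball of $k\times k$ matrices, whose dimension is $k^2$.

Our main result is that, for exp-concave losses on sets of width $w$, the optimal regret with $Q\ge T$ calls is
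$$\widetilde\Theta\big((w^2T)^{1/3}+T(w/Q)^{1/3}\big),\qquad \sqrt{\log Q}\lesssim w\le T^{1/4}.$$
The first term is of interest even when projections are free. On the nuclear-norm ball it equals $(kT)^{1/3}$, and we show that this is the minimax regret up to a constant for $k^2\le T\le k^5$.

On sets of small width we answer both questions. A $T^{2/3}$ rate with $O(T)$ calls holds with all three assumptions removed. Against an adaptive adversary, smoothness and exp-concavity together do not improve it. Against an oblivious adversary, smoothness gives $\sqrt T$. In online regression, where the feature vector is seen before predicting, curvature gives $T^{1/3}$. Table 1 summarizes the results.

| Reference | Losses | LOO calls | Regret |
|---|---|---|---|
| OGD, ONS | exp-concave | (projections) | $\min\{\sqrt T,n\}$ |
| Hazan and Kale (2012) | convex | $T$ | $T^{3/4}$ |
| Aggarwal (2026), Weibel et al. (2026) | convex | $Q$ | $\sqrt T+T/Q^{1/4}$ |
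| Hazan and Minasyan (2020) | smooth | $T$ | $\sqrt n\,T^{2/3}$ |
| Garber and Kretzu (2023) | smooth, exp-concave, approximate rank $\rho\le n$ | $T$ | $\rho^{2/3}T^{2/3}$ |
| **Theorem 1** | exp-concave | $Q$ | $(w^2T)^{1/3}+T(w/Q)^{1/3}$ |
| **Theorem 2** | convex | $T$ | $w^{1/3}T^{2/3}$ |
| **Theorem 2** | smooth, oblivious | $T$ | $\sqrt{wT}$ |
| **Theorem 3** | regression, oblivious | $T$ | $w^{2/3}T^{1/3}$ |

*Table 1: Regret bounds, omitting logarithmic factors and the radius, Lipschitz, smoothness and curvature parameters. Our bounds hold in expectation. Theorem 4 gives a matching lower bound for each of the last four rows.*

On the technical side, we use the ONS matrix to split each gradient into two parts. One part is paid for by curvature, through the usual log-determinant. The other parts have a sum of outer products that is bounded in operator norm, *for every gradient sequence*. We feed them to a perturbed leader and subtract their outer products from the covariance of the perturbation. Their total cost is then proportional to the width. A Frank–Wolfe-type iteration keeps a feasible point close to the expected perturbed leader.

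Several ingredients have precedents. Perturbed leaders and their smoothed potentials follow Kalai and Vempala (2005) and Abernethy et al. (2014). Noise that is used up over time appears in random playout (Rakhlin et al., 2012). Our potential is a Fenchel dual objective, as in Shalev-Shwartz and Singer (2006). The tracking iteration is related to lazy resampling (Kalai and Vempala, 2005; Sherman and Koren, 2021) and to recursive variance reduction (Cutkosky and Orabona, 2019). Our correction loop plays the role of the approximately-feasible projections of Garber and Kretzu (2023). Our oracle lower bounds adapt the construction of Aggarwal (2026).

**Other related work.** If computation is ignored, the rate $(w^2T)^{1/3}$ follows from covering ideas used in nonparametric regression (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015). One covers $\mathcal K$ by $e^{O(w^2/\epsilon^2)}$ balls of radius $\epsilon$, runs OGD in each, and aggregates. This takes exponential time. Mourtada (2023) relates regret to Gaussian width for Gaussian probability assignment. Cutting-plane methods simulate projections with a number of LOO calls that grows with $n$ (Hazan et al., 2018). Faster implementations of ONS (Mhammedi and Gatmiry, 2023; Wang et al., 2025) retain the factor $n$ in their worst-case regret.

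## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\lambda_i(A)$ for the $i$-th largest eigenvalue. We identify distributions with their densities.

Let $h(\theta)=\max_{x\in\mathcal K}\theta^\top x$, and let $v(\theta)$ be the maximizer returned by the LOO. For $C\succ0$ define
$$\Psi_C(\theta)=\mathbb E\,h(\theta+C^{1/2}Z).$$
This function is smooth and convex, and $\Psi_C\ge h$. Its gradient is the *expected perturbed leader* $\mathbb E\,v(\theta+C^{1/2}Z)\in\mathcal K$. If all points of $\mathcal K$ have norm at most $R$, then
$$C\succeq\sigma^2I\quad\Longrightarrow\quad 0\preceq\nabla^2\Psi_C\preceq (R/\sigma)I.\tag{1}$$
For $C=\sigma^2I$ this follows from $\nabla^2\Psi_C(\theta)=\sigma^{-1}\mathbb E[v(\theta+\sigma Z)Z^\top]$. The general case follows by averaging.

### 2.2 Problem setup: online exp-concave optimization on a set of bounded width

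The set $\mathcal K$ is convex, compact and contained in the origin-centered ball of radius $R$. The learner knows a number $w\ge\max\{w(\mathcal K),R\}$. On round $t$ it plays $x_t\in\mathcal K$ and then observes a convex loss $f_t$. Its regret after $T\ge2$ rounds is
$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$
Unless stated otherwise the adversary is *adaptive*: it may choose $f_t$ after seeing $x_t$. An *oblivious* adversary fixes all losses in advance.

**Assumption 1.** At every $x\in\mathcal K$, the available (sub)gradient $g$ of $f_t$ satisfies $\|g\|\le G$ and
$$f_t(u)\ge f_t(x)+g^\top(u-x)+\tfrac1{2\eta}\big(g^\top(u-x)\big)^2\qquad\text{for all }u\in\mathcal K.$$

An $\alpha$-exp-concave loss with gradients bounded by $G$ satisfies this with $\eta=O(GR+1/\alpha)$ (Hazan et al., 2007). Nothing is assumed outside $\mathcal K$.

Our algorithms have two parameters, an integer $b\ge1$ and a noise level $\sigma$. Throughout the upper bounds,
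$$Q=bT,\quad L=6\sqrt{\log(2Q)},\quad 100LG\le\sigma\le100LGT,\quad \gamma=\frac{2LG}{b\sigma},\quad \delta=(2Q)^{-6}.\tag{2}$$
It follows that $\frac1{50Q}\le\gamma\le\frac1{50b}$, $\delta\le\gamma$ and $\delta T\le1$.

Each tuned regret bound below is at least of order $w\sigma$. If a tuning exceeds the upper limit on $\sigma$, then $w\sigma\ge2GRT$ and the bound is trivial. We therefore ignore this limit when tuning.

### 2.3 Online Newton step with a perturbed leader

Algorithm 1 is a template that specifies a state and two ways of updating it. Later sections specify what is played.

> **Algorithm 1: Template for Perturbed Online Newton Step**
>
> **State:** a matrix $A$, a convex quadratic function $F$, and a vector $\theta$. Initially $A=\sigma^2I$, $F=0$ and $\theta=0$.
>
> **Derived quantities:**
> $$C=2\sigma^2I+7\sigma^4A^{-1},\qquad P=I-\sigma^2A^{-1},\qquad r(x)=\eta A^{-1}(\nabla F(x)+\theta).$$
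>
> **Loss update.** The input is a vector $d$ with $\|d\|\le G$, an affine function $m$ with gradient $cd$ where $|c|\le1$, and a scalar $o$. Set $e=\sigma^2A^{-1}d$, and then
> $$F(u)\leftarrow F(u)+m(u)+\tfrac1{2\eta}(d^\top u-o)^2,\qquad\theta\leftarrow\theta-ce,\qquad A\leftarrow A+dd^\top.$$
>
> **Correction.** The input is a vector $q$. Set $\theta\leftarrow\theta+Pq$.

At all times $\nabla^2F=(A-\sigma^2I)/\eta$, $0\preceq P\preceq I$, and $2\sigma^2I\preceq C\preceq9\sigma^2I$. The point $x-r(x)$ is a regularized Newton step from $x$. In a loss update $\|e\|\le G$, and the Sherman–Morrison formula gives
$$C\leftarrow C-\tau ee^\top,\qquad\tau=\frac7{1+\|d\|^2_{A^{-1}}}\in[6,7].\tag{3}$$
Consequently $\sum_te_te_t^\top\preceq\frac76\sigma^2I$ for every input sequence. This takes the place of a low-rank assumption.

For the current state write $z=\nabla\Psi_C(\theta)$ and $H=\nabla^2\Psi_C(\theta)$, and define the potential
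$$\Gamma=\Psi_C(\theta)+\sup_{u\in\mathbb R^n}\{-F(u)-\theta^\top u\}.$$

**Lemma 1.** *Initially $\Gamma\le3w\sigma$. At all times $\Gamma$ is finite and $\Gamma\ge-\min_{\mathcal K}F$. For every $x\in\mathbb R^n$, a loss update changes $\Gamma$ by at most*
$$-m(x-r(x))+ce^\top(x-z)+\tfrac\eta2\|d\|^2_{A^{-1}}-2e^\top He+\delta GR,\tag{4}$$
*and a correction changes $\Gamma$ by at most*
$$q^\top r(x)+\|q\|\,\|x-z\|+\frac{\|q\|^2}2\Big(\frac R\sigma+\frac\eta{\sigma^2}\Big).\tag{5}$$
*All quantities are evaluated before the update.*

The proof is in Appendix A. The Hessian enters (4) with a *negative* sign, because the noise removed in (3) more than pays for the movement of $\theta$.

The third term of (4) sums as in the analysis of ONS. Let $S=\sum_td_td_t^\top$. The matrix determinant lemma and the inequality $s/2\le\log(1+s)$ on $[0,1]$ give, for every $\rho\in\{0,\dots,n\}$,
$$\frac12\sum_{t=1}^T\|d_t\|^2_{A_{t-1}^{-1}}\le\log\det(I+S/\sigma^2)\le\rho\log(1+T)+\frac1{\sigma^2}\sum_{i>\rho}\lambda_i(S).\tag{6}$$
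For $\rho=0$ the right side is at most $G^2T/\sigma^2$.

## 3 Efficient LOO-based Tracking of the Perturbed Leader

To use Lemma 1 we need a feasible point close to $z$. Estimating $z$ afresh on each round is too expensive, and a running average of LOO answers lags behind it. We remove the lag by drawing each new perturbation from the part of the new Gaussian that the discounted old one does not cover.

**Definition 1.** A *small move* replaces $\mathcal N(\theta,C)$ by $\mathcal N(\theta+se,C-\tau ee^\top)$, where $\|e\|\le G$, $|s|\le1/b$, $0\le\tau\le7/b$, and $C-\tau ee^\top\succeq\sigma^2I$.

By (3), a loss update splits into $b$ equal small moves. A correction with $\|q\|\le G/b$ is one small move.

> **Algorithm 2: Tracker**
>
> **Initialization**, given a Gaussian $p_0$. Let $x$ be the average of $v(\zeta)$ over $\lceil1/\gamma\rceil$ independent draws $\zeta\sim p_0$.
>
> **Step**, given a small move from $p$ to $p'$.
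> 1. Draw $\zeta\sim p'$ and accept it with probability
> $$\min\Big\{1,\ \frac1{2\gamma}\Big(1-(1-\gamma)\frac{p(\zeta)}{p'(\zeta)}\Big)_+\Big\}.$$
> Repeat until a draw is accepted.
> 2. Set $x\leftarrow(1-\gamma)x+\gamma v(\zeta)$.

A step makes one LOO call, and $x$ is always feasible. Let $p_i$ and $x^{(i)}$ be the Gaussian and the point after $i$ steps, and let $z^{(i)}=\int v\,p_i$.

**Lemma 2.** *Suppose each small move may depend on everything that precedes its step. Then each step uses at most three draws in expectation, and for every $i\ge0$:*

1. $\mathbb E\max_{i\le j<i+b}\|x^{(j)}-z^{(j)}\|^2\le9\gamma R^2$.
2. *For every deterministic $e$ with $\|e\|\le G$,*
$$\mathbb E\big(e^\top(x^{(i)}-z^{(i)})\big)^2\le2\gamma\,\mathbb E\operatorname{Var}_{p_i}(e^\top v)+\delta G^2R^2.$$
3. *If the moves are deterministic, then $\|\mathbb Ex^{(i)}-z^{(i)}\|\le\delta R$.*

**Proof.** Let $\bar\mu_i=(p_i-(1-\gamma)p_{i-1})/\gamma$, a signed density of total mass one. Let $\tilde\mu_i$ be $2p_i$ times the acceptance probability. The accepted draw has density $\mu_i=\tilde\mu_i/\int\tilde\mu_i$.

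By Lemma 4 in Appendix E, we have $|p_{i-1}/p_i-1|\le\gamma$ outside a set of mass at most $\gamma\delta/8$ under both Gaussians. Wherever this holds, $1-(1-\gamma)p_{i-1}/p_i\in[0,2\gamma]$, and so $\tilde\mu_i=\bar\mu_i$. Hence
$$\|\tilde\mu_i-\bar\mu_i\|_1\le(2+2/\gamma)\gamma\delta/8\le\delta/2.$$
A draw is therefore accepted with probability $\frac12\int\tilde\mu_i\ge\frac13$, and normalizing gives $\|\mu_i-\bar\mu_i\|_1\le\delta$.

Define $\nu_0=p_0$ and $\nu_i=(1-\gamma)\nu_{i-1}+\gamma\mu_i$. Since $p_i=(1-\gamma)p_{i-1}+\gamma\bar\mu_i$, induction gives $\|\nu_i-p_i\|_1\le\delta$. Thus $\xi_i=x^{(i)}-\int v\,\nu_i$ is within $\delta R$ of $x^{(i)}-z^{(i)}$. It satisfies
$$\xi_i=(1-\gamma)\xi_{i-1}+\gamma\Big(v(\zeta_i)-\int v\,\mu_i\Big),$$
where $\zeta_i$ is the accepted draw. So $(1-\gamma)^{-i}\xi_i$ is a mean-zero martingale, which proves item 3.

We claim that $\mathbb E(e^\top\xi_i)^2\le\gamma\,\mathbb E\operatorname{Var}_{\nu_i}(e^\top v)$ for every deterministic $e$. This holds at $i=0$. By induction and the concavity of variance in the distribution,
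$$\mathbb E(e^\top\xi_i)^2\le\gamma\,\mathbb E\big[(1-\gamma)\operatorname{Var}_{\nu_{i-1}}(e^\top v)+\gamma\operatorname{Var}_{\mu_i}(e^\top v)\big]\le\gamma\,\mathbb E\operatorname{Var}_{\nu_i}(e^\top v).$$
For $\|e\|\le G$ we have $\operatorname{Var}_{\nu_i}(e^\top v)\le\operatorname{Var}_{p_i}(e^\top v)+4\delta G^2R^2$. Item 2 follows, since $8\gamma+2\delta\le1$.

Summing the claim over an orthonormal basis gives $\mathbb E\|\xi_i\|^2\le\gamma R^2$. By Doob's inequality,
$$\mathbb E\max_{i\le j<i+b}\|\xi_j\|^2\le4(1-\gamma)^{-2b}\gamma R^2\le4.2\gamma R^2.$$
Item 1 follows, since $8.4\gamma+2\delta^2\le9\gamma$. ∎

## 4 LOO-based Perturbed Online Newton Step

Inequality (4) accounts for the loss of the Newton point $x-r(x)$, which may be infeasible. We play the tracker's point $x$, and use corrections to pay for the difference. The tolerance $\epsilon$ records the decrease in potential that corrections have earned and plays have not yet spent.

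> **Algorithm 3: LOO-based Perturbed Online Newton Step**
>
> Initialize Algorithm 1 and a tracker $x$ for $\mathcal N(\theta,C)$. Set $\epsilon=\epsilon_0:=R+\eta G/\sigma^2$.
>
> **For** $t=1,\dots,T$:
> 1. **While** $\|r(x)\|>\epsilon$: apply the correction $q=-\frac Gb\frac{r(x)}{\|r(x)\|}$, make the corresponding tracker step, and set $\epsilon\leftarrow(1+\frac1{2b})\epsilon$.
> 2. Play $x_t=x$, observe the gradient $g_t$ of $f_t$ at $x_t$, and set $\epsilon\leftarrow\epsilon/2$.
> 3. Apply the loss update with $d=g_t$, $m(u)=f_t(x_t)+g_t^\top(u-x_t)$ and $o=g_t^\top x_t$. Make the corresponding $b$ tracker steps.

**Lemma 3.** *Under Assumption 1, Algorithm 3 makes at most $8Q$ corrections and $59Q$ LOO calls on every run, and*
$$\mathbb E\mathcal R_T\le4w\sigma+\eta\,\mathbb E\log\det\Big(I+\frac1{\sigma^2}\sum_tg_tg_t^\top\Big)+\frac{2\eta G^2}{\sigma^2}\Big(1+\frac{2T}b\Big)+56GRT\sqrt\gamma.$$

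Tuning $\sigma$ gives our main result. Both proofs are in Appendix B.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *For every $Q=bT$ there is a choice of $\sigma$ for which Algorithm 3 satisfies*
$$\mathbb E\mathcal R_T=O\Big((\eta G^2w^2T)^{1/3}+GT\Big(\frac{R^2wL}Q\Big)^{1/3}+GwL\Big).$$
2. *Suppose that $\sum_{i>\rho}\lambda_i(\sum_tg_tg_t^\top)\le\Omega$ always holds, for some $\rho\ge1$ and a known $\Omega$. With $Q=T^3$ there is a choice of $\sigma$ for which*
$$\mathbb E\mathcal R_T=O\big(\eta\rho\log T+(\eta w^2\Omega)^{1/3}+GwL\big).$$

*The algorithm uses $O(Q)$ LOO calls, one gradient per round, $O(n^2)$ space, and $O(n^2Q)$ additional time in expectation.*

Theorem 1 requires no relation between $\eta$ and $GR$, which matters in online matrix completion. Let $\mathcal K$ consist of the matrices in $[-1,1]^{k\times k}$ with nuclear norm at most $B$. Let $f_t(X)=\frac12(X_{i_tj_t}-y_t)^2$ with $|y_t|\le1$. We may take $G=2$, $\eta=4$, $R=B$ and $w=2B\sqrt k$. With $Q=T^3$, item 1 gives regret
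$$O\big((B^2kT)^{1/3}+B\sqrt{k\log T}\big).$$
For this loss, this improves on the bound $\widetilde O((B^2k)^{1/4}\sqrt T)$ of Hazan et al. (2012) when $T\gg B\sqrt k$, which is the range where their bound is nontrivial.

## 5 Optimal Rates with $O(T)$ Oracle Calls

In this section $b=1$. The proofs are in Appendix C.

For $Q=T$ the oracle term dominates in Theorem 1, so the Newton part can be dropped. We keep $C=\sigma^2I$, track $\mathcal N(\theta,C)$ by a point $x$, and update $\theta\leftarrow\theta-\nabla f_t(x)$.

Against an oblivious adversary we also run an independent second tracker $x'$ along the same moves. Since $x'$ never influences the state, its error has almost zero mean given the state. For smooth losses this error then costs only its square.

**Theorem 2.** *Suppose the losses are convex with gradients bounded by $G$ on $\mathcal K$. The following bounds are attained with $O(T)$ LOO calls, $O(n)$ space, and $O(nT)$ additional time in expectation.*

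1. *Playing $x$ gives, against an adaptive adversary,*
$$\mathbb E\mathcal R_T=O\big(G(R^2wL)^{1/3}T^{2/3}+GwL\big).$$
2. *If the losses are $\beta$-smooth on $\mathcal K$ and the adversary is oblivious, playing $x'$ gives*
$$\mathbb E\mathcal R_T=O\big(\sqrt{GR(G+\beta RL)\,wT}+GwL\big).$$

We now turn to online regression in its standard protocol. The learner sees $a_t$ with $\|a_t\|\le1$, predicts a real number $\hat y_t$, and then observes a loss $\varphi_t:\mathbb R\to\mathbb R$. The regret is
$$\sum_t\varphi_t(\hat y_t)-\min_{u\in\mathcal K}\sum_t\varphi_t(a_t^\top u).$$
As usual in this protocol, $\hat y_t$ need not lie in $a_t^\top\mathcal K$.

We assume that $\varphi_t$ is convex, $G_0$-Lipschitz and $\beta$-smooth on $\mathbb R$, and $\mu$-strongly convex on $[-R,R]$. This includes the logistic loss. It also covers the squared loss with bounded labels: extend it linearly outside an interval containing $[-R,R]$ and the labels, and clip predictions to that interval.

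> **Algorithm 4: Online regression with two LOO calls per round**
>
> Set $G=\max\{G_0,26\beta RL\}$ and $\eta=G^2/\mu$. Initialize Algorithm 1 and two independent trackers $x,x'$ for $\mathcal N(\theta,C)$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $a_t$, define $\pi_t(u)=a_t^\top(u-r(u))$, and predict $\hat y_t=\pi_t(x')$.
> 2. Observe $\varphi_t$. Let $y=\pi_t(x)$, and let $\bar y$ be $y$ clipped to $[-R,R]$.
> 3. Apply the loss update with $d=Ga_t$, $m(u)=\varphi_t(y)+\varphi_t'(y)(a_t^\top u-y)$ and $o=G\bar y$. Make one step with each tracker.

**Theorem 3.** *Let the sequence $(a_t,\varphi_t)$ be oblivious, and suppose $\sum_{i>\rho}\lambda_i(\sum_ta_ta_t^\top)\le\Omega$ for some $\rho\ge0$ and a known $\Omega$. There is a choice of $\sigma$ for which Algorithm 4 makes $O(T)$ LOO calls and satisfies*
$$\mathbb E\mathcal R_T=O\Big(\frac{G^2}\mu\rho\log T+\Big(\frac{G^4w^2\Omega}\mu\Big)^{1/3}+GwL\Big).$$
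*The choice $\rho=0$, $\Omega=T$ is always valid and gives regret $\widetilde O((w^2T)^{1/3}+w)$.*

The proof shows that the negative term in (4) pays for the variance of both trackers.

## 6 Lower Bounds

In this section $R=1$, $G=2$ and $\eta=4$. An *LOO-based learner* knows $n,T,w$ and these constants, and learns about $\mathcal K$ only through the LOO. It must be feasible almost surely on every instance consistent with this information. It may be randomized, has unlimited computation, and sees each loss in full. A supplied starting point counts as an LOO answer.

**Theorem 4.** *Let $1\le w\le T^{1/4}$. In each case below there is a set of width at most $w$ in the unit ball, and there are losses satisfying Assumption 1, that force the stated expected regret.*

1. *Every learner has regret $\Omega((w^2T)^{1/3})$ on oblivious squared losses. This holds with full knowledge of $\mathcal K$, and also in the regression protocol.*

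*Suppose in addition that $T\le Q\le T^2/w$ and $w\ge\sqrt l$, where $l=\lceil8\log(4Q)\rceil$. Then every LOO-based learner that makes at most $Q$ calls has regret*

2. *$\Omega\big(T(w/(Q\sqrt l))^{1/3}\big)$ on oblivious losses, and also on adaptively chosen squared losses;*
3. *$\Omega\big(T(w/(Q\sqrt l))^{1/2}\big)$ on oblivious $3$-smooth losses.*

The proof is in Appendix D. For $Q>T^2/w$ we have $T(w/Q)^{1/3}<(w^2T)^{1/3}$, so items 1 and 2 match Theorem 1 on both sides of this threshold. Items 2 and 3 match Theorem 2, and item 1 matches Theorem 3.

The proof of item 1 also applies to specific sets. It gives $\Omega(T^{1/3})$ on the $\ell_1$ ball when $n\ge T^{1/3}$, and $\Omega((kT)^{1/3})$ on the nuclear-norm ball when $k^2\le T\le k^5$.

## 7 Discussion

We determined, up to logarithmic factors, the tradeoff between regret and LOO calls for exp-concave losses on sets of small Gaussian width. No assumption on the span of the gradients is needed.

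Unlike the algorithm of Garber and Kretzu (2023), ours are randomized. Random query directions matter here: Weibel et al. (2026) show that methods whose queries stay in the span of past observations have regret $\Omega(T^{3/4})$, with one call per round, on a polytope of width $O(\sqrt{\log T})$. When the width is large and the gradients have low rank, the bound of Garber and Kretzu can be better than ours. Our oracle lower bounds are worst-case over sets of a given width, and particular sets may need fewer calls.

Two questions remain. Can the rate of Theorem 3 be attained with $O(T)$ calls when $a_t$ is revealed only after the play, as in portfolio selection? And is item 3 of Theorem 4, together with item 1, tight for smooth oblivious losses when $Q\gg T$?

## References

- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
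- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- D. Garber and B. Kretzu. Projection-free online exp-concave optimization. COLT, 2023. arXiv:2302.04859.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. NeurIPS, 2018.
- E. Hazan and S. Kale. Projection-free online learning. ICML, 2012.
- E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- E. Hazan and E. Minasyan. Faster projection-free online learning. COLT, 2020.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- Z. Mhammedi and K. Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. COLT, 2023.
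- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.
- A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.
- A. Rakhlin and K. Sridharan. Online nonparametric regression. COLT, 2014.
- S. Shalev-Shwartz and Y. Singer. Convex repeated games and Fenchel duality. NIPS, 2006.
- U. Sherman and T. Koren. Lazy OCO: online convex optimization on a switching budget. COLT, 2021.
- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- Y.-H. Wang, P. Zhao, and Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.
- J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

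## Appendix A. Proof of Lemma 1

Write $D(\theta)=\sup_u\{-F(u)-\theta^\top u\}$. Initially $D(0)=0$ and $C=9\sigma^2I$, so $\Gamma\le3w\sigma$. For $u\in\mathcal K$ we have $\Psi_C(\theta)\ge\theta^\top u$ and $D(\theta)\ge-F(u)-\theta^\top u$, so $\Gamma\ge-F(u)$. Finiteness follows inductively from (4) and (5).

Suppose $D(\theta)$ is finite. Since $F$ is a convex quadratic, the supremum is attained at a point $y$ with $\nabla F(y)=-\theta$. Put $B=A-\sigma^2I$, so that $P=A^{-1}B=BA^{-1}$. Then
$$-F(u)-\theta^\top u=D(\theta)-\tfrac1{2\eta}\|u-y\|_B^2,\qquad r(x)=P(x-y).$$
For any vector $q$, the supremum defining $D(\theta+Pq)$ is attained at $u=y-\eta A^{-1}q$. Using $Py=Px-r(x)$ and $B\preceq A$,
$$\begin{aligned}D(\theta+Pq)-D(\theta)&=-q^\top Py+\tfrac\eta2\|A^{-1}q\|_B^2\\&\le-(Pq)^\top x+q^\top r(x)+\tfrac\eta2\|q\|^2_{A^{-1}}.\end{aligned}\tag{7}$$

*Correction.* By (1),
$$\Psi_C(\theta+Pq)-\Psi_C(\theta)\le(Pq)^\top z+\tfrac R{2\sigma}\|Pq\|^2.$$
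Adding (7), and using $\|Pq\|\le\|q\|$ and $A\succeq\sigma^2I$, gives (5).

*Loss update.* Let $g=cd$, so that $g-ce=Pg$. Primes denote updated quantities. Dropping the new nonnegative square from $F'$ gives
$$D'(\theta')\le-m(0)+D(\theta+Pg).$$
Apply (7) with $q=g$. Since $m(u)=m(0)+g^\top u$ and $|c|\le1$,
$$D'(\theta')-D(\theta)\le-m(x-r(x))+ce^\top x+\tfrac\eta2\|d\|^2_{A^{-1}}.$$
By (3) and Lemma 5,
$$\Psi_{C'}(\theta')-\Psi_C(\theta)\le-ce^\top z-2e^\top He+\delta GR.$$
The sum of the last two inequalities is (4). ∎

## Appendix B. Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** We first count corrections. Consider any test of the while condition at which exactly $8Q$ corrections have been made. Each loss update moves $\theta$ by at most $G$, and each correction moves it by at most $G/b$. So $\|\theta\|\le9GT$. Also
$$\eta\nabla F(x)=\sum_s\big(\eta g_s+g_sg_s^\top(x-x_s)\big)$$
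has norm at most $\eta GT+2RG^2T$. Hence
$$\|r(x)\|\le(10\eta GT+2RG^2T)/\sigma^2\le10T\epsilon_0.$$
On the other hand, $(1+\frac1{2b})^b\ge\frac32$ gives
$$\epsilon\ge2^{-T}(3/2)^{8T}\epsilon_0\ge12^T\epsilon_0>10T\epsilon_0.$$
So no further correction is made. There are at most $9Q$ tracker steps, and initialization takes at most $50Q$ calls.

For the regret we follow the quantity $\Gamma+2G\epsilon$. In a correction, $q^\top r(x)<-G\epsilon/b$, while $2G\epsilon$ grows by $G\epsilon/b$. By (5), the net change is at most
$$\frac Gb\|x-z\|+\frac{G^2}{2b^2}\Big(\frac R\sigma+\frac\eta{\sigma^2}\Big).$$
At a play, $-m(x_t-r(x_t))\le-f_t(x_t)+G\epsilon$, while $2G\epsilon$ drops by $G\epsilon$. By (4), the net change in steps 2 and 3 is at most
$$-f_t(x_t)+G\|x-z\|+\tfrac\eta2\|g_t\|^2_{A_{t-1}^{-1}}+\delta GR.$$

Assumption 1 gives $F\le\sum_tf_t$ on $\mathcal K$ at the end of the run. So $\mathcal R_T\le\sum_tf_t(x_t)+\Gamma$ by Lemma 1. Summing the changes,
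$$\mathcal R_T\le3w\sigma+2G\epsilon_0+\frac\eta2\sum_t\|g_t\|^2_{A_{t-1}^{-1}}+\delta GRT+\frac{4G^2T}b\Big(\frac R\sigma+\frac\eta{\sigma^2}\Big)+\mathcal E,$$
where
$$\mathcal E=G\sum_{\text{plays}}\|x-z\|+\frac Gb\sum_{\text{corrections}}\|x-z\|.$$

To bound $\mathcal E$, pad the run with null moves and split the tracker indices $0,\dots,9Q-1$ into $9T$ windows of length $b$. A window contains at most $b$ corrections. It contains at most one play, since every play is followed by $b$ steps. Item 1 of Lemma 2 therefore gives
$$\mathbb E\mathcal E\le9T\cdot2G\cdot3R\sqrt\gamma=54GRT\sqrt\gamma.$$
The terms $\delta GRT$ and $4G^2RT/(b\sigma)$ are each at most $GRT\sqrt\gamma$. Finally, $2G\epsilon_0\le w\sigma+2\eta G^2/\sigma^2$. The lemma follows from (6). ∎

**Proof of Theorem 1.** By Lemma 3 and (6) with $\rho=0$,
$$\mathbb E\mathcal R_T=O\Big(w\sigma+\frac{\eta G^2T}{\sigma^2}+GRT\sqrt{\frac{LG}{b\sigma}}\Big).$$
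Each term is $O(w\sigma)$ for
$$\sigma=\max\Big\{\Big(\frac{\eta G^2T}w\Big)^{1/3},\ G\Big(\frac{LR^2T^2}{bw^2}\Big)^{1/3},\ 100LG\Big\}.$$
This proves item 1.

For item 2 we have $b=T^2$, so the last two terms in Lemma 3 are $O(\eta+GR)$. Apply (6) and take $\sigma=\max\{(\eta\Omega/w)^{1/3},100LG\}$.

The algorithm stores $A$, $A^{-1}$, a Cholesky factor of $C$, and the vectors $\nabla F(0),\theta,x$. All matrix updates have rank one. Each update, Gaussian draw, density ratio and evaluation of $r(x)$ thus takes $O(n^2)$ time. ∎

## Appendix C. Missing Details from Section 5

**Proof of Theorem 2.** Start from $\theta=0$, and let $g_t$ be the gradient of $f_t$ at the first tracker $x$. Each update of $\theta$ is a small move. By (1),
$$\Psi_C(\theta-g_t)\le\Psi_C(\theta)-g_t^\top z_t+\frac{G^2R}{2\sigma},$$
where $z_t$ is the value of $z$ on round $t$. Sum over $t$ and use $\Psi_C(0)\le w\sigma$ and $\Psi_C\ge h$. For every $u\in\mathcal K$ this gives
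$$\sum_tg_t^\top(z_t-u)\le w\sigma+\frac{G^2RT}{2\sigma}.\tag{8}$$

For item 1, convexity gives $f_t(x)-f_t(u)\le g_t^\top(z_t-u)+G\|x-z_t\|$. By (8) and Lemma 2, the expected regret is at most $w\sigma+4GRT\sqrt\gamma$. Take $\sigma=\max\{G(LR^2T^2/w^2)^{1/3},100LG\}$.

For item 2, smoothness and convexity at $x$ give
$$f_t(z_t)-f_t(u)\le g_t^\top(z_t-u)+\tfrac\beta2\|x-z_t\|^2.$$
Condition on all the randomness of the first tracker. The moves are then deterministic, so item 3 of Lemma 2 applies to $x'$. Smoothness at $z_t$ gives
$$\mathbb Ef_t(x')\le\mathbb Ef_t(z_t)+\delta GR+\tfrac\beta2\mathbb E\|x'-z_t\|^2.$$
By (8) and item 1 of Lemma 2,
$$\mathbb E\mathcal R_T\le w\sigma+\frac{G^2RT}{2\sigma}+\frac{18\beta R^2LGT}\sigma+GR.$$
Take $\sigma=\max\{\sqrt{GR(G+\beta RL)T/w},100LG\}$. Since $C$ is a multiple of the identity, every operation takes $O(n)$ time. ∎

**Proof of Theorem 3.** We first check that the quadratic added to $F$ lies below the loss on $\mathcal K$. Let $s\in[-R,R]$. Strong convexity gives
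$$\varphi_t(s)\ge\varphi_t(\bar y)+\varphi_t'(\bar y)(s-\bar y)+\tfrac\mu2(s-\bar y)^2.$$
Since $\bar y$ lies between $y$ and $s$, we have $(\varphi_t'(\bar y)-\varphi_t'(y))(s-\bar y)\ge0$. Together with convexity at $y$, this yields
$$\varphi_t(s)\ge\varphi_t(y)+\varphi_t'(y)(s-y)+\tfrac\mu2(s-\bar y)^2.$$
At $s=a_t^\top u$ the right side is exactly the function added to $F$. Hence $\mathcal R_T\le\sum_t\varphi_t(\hat y_t)+\Gamma$ at the end of the run.

Fix a round $t$. The matrix $A$ depends only on the features, so $e=\sigma^2GA^{-1}a_t$ is deterministic. The Jacobian of $r$ is $P$, so
$$\pi_t(u)-\pi_t(z)=e^\top(u-z)/G\qquad\text{for all }u.$$
Smoothness at $y=\pi_t(x)$ gives
$$m(z-r(z))\ge\varphi_t(\pi_t(z))-\frac\beta{2G^2}\big(e^\top(x-z)\big)^2.$$
Next use smoothness at $\pi_t(z)$, and apply item 3 of Lemma 2 to $x'$ conditionally on the first tracker:
$$\mathbb E\varphi_t(\hat y_t)\le\mathbb E\varphi_t(\pi_t(z))+\delta GR+\frac\beta{2G^2}\mathbb E\big(e^\top(x'-z)\big)^2.$$
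By item 2 of Lemma 2 and by Lemma 6, each of the two squared errors has expectation at most
$$26\gamma\sigma R\,\mathbb E[e^\top He]+\delta G^2R^2=52LGR\,\mathbb E[e^\top He]+\delta G^2R^2.$$

Now apply (4) at the point $z$, and let $\Delta\Gamma$ be the change in potential on this round. Combining the last three displays,
$$\mathbb E[\varphi_t(\hat y_t)+\Delta\Gamma]\le\frac\eta2\|d\|^2_{A^{-1}}+\Big(\frac{52\beta RL}G-2\Big)\mathbb E[e^\top He]+2\delta GR+\delta\beta R^2.$$
Since $G\ge26\beta RL$, the second term is nonpositive and the last two sum to at most $3\delta GR$. Summing over $t$ and using (6) gives
$$\mathbb E\mathcal R_T\le4w\sigma+\eta\rho\log(1+T)+\eta G^2\Omega/\sigma^2.$$
Take $\sigma=\max\{(\eta G^2\Omega/w)^{1/3},100LG\}$. The number of LOO calls is $2T+2\lceil1/\gamma\rceil=O(T)$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Item 1

Let $M\le T$ and $\epsilon=\frac12\sqrt{M/T}$. Suppose that $\mathcal K$ lies in the unit ball and contains the cube $[-\epsilon,\epsilon]^M$ on $M$ of the coordinates. We show by the usual random-label argument that the expected regret is at least $M/8$.

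For each of these coordinates $i$, spend $J=\lfloor T/M\rfloor$ rounds on the loss $\frac12(x(i)-y_t)^2$, with independent uniform signs $y_t$. Remaining rounds use the zero feature vector. These losses satisfy Assumption 1 with $G=2$ and $\eta=4$. Every real prediction has expected loss at least $\frac12$, also if the loss is extended linearly outside $[-1,1]$.

Let $Y_i$ be the sum of the labels of coordinate $i$. Khintchine's inequality gives $\mathbb E|Y_i|\ge\sqrt{J/2}\ge\frac12\sqrt{T/M}$. The comparator with $u(i)=\epsilon\operatorname{sign}Y_i$ has loss at most $J/2-\epsilon|Y_i|+J\epsilon^2/2$ on these rounds. So each coordinate contributes expected regret at least $\frac14-\frac18=\frac18$. By averaging, some fixed label sequence forces this regret.

We apply this to three sets.

- *The cube itself*, with $M=\lfloor(w^2T)^{1/3}\rfloor$. Its width is at most $M\epsilon\le w$. Its radius is $M/(2\sqrt T)\le1$, because $w\le T^{1/4}$. This proves item 1.
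- *The $\ell_1$ ball*, with $M=\lfloor T^{1/3}\rfloor$. Here $M\epsilon\le1$.
- *The nuclear-norm ball.* Use the $M=jk$ entries of the first $j=\lfloor(T/k^2)^{1/3}\rfloor$ rows. Matrices in this cube have nuclear norm at most $j\sqrt k\,\epsilon\le1$.

### D.2 Items 2 and 3

The product of a cube and a simplex, and the reduction to the hull of the oracle answers, are due to Aggarwal (2026). We shrink the cube to control the width, and square the losses to obtain curvature.

**The set.** Let $\kappa=2$ for item 2 and $\kappa=1$ for item 3. Define
$$\epsilon=\Big(\frac w{64Q\sqrt l}\Big)^{1/(\kappa+1)},\qquad M=\lceil4Q\epsilon^\kappa\rceil,\qquad N=\lceil256/\epsilon^2\rceil.$$
The hypotheses give $(64Q)^{-1/2}\le\epsilon\le1/(4w)$ and $M\le\lceil\sqrt{wQ}/2\rceil\le T$. They also give $Q\ge l^2\ge4$, so $N\le2^{14}Q\le e^{l/2}$.

With $\Delta_N$ the probability simplex in $\mathbb R^N$, let
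$$\mathcal K=\big[-\epsilon/\sqrt l,\ \epsilon/\sqrt l\big]^{Ml}\times\tfrac12\Delta_N.$$
The cube has width at most $M\sqrt l\,\epsilon\le w/16+\sqrt l/4\le w/2$, and squared radius $M\epsilon^2\le w\epsilon/2\le1/8$. The simplex has width at most $\frac12\sqrt{2\log N}\le w/2$, and radius $\frac12$. So $\mathcal K$ lies in the unit ball and has width at most $w$. Its LOO returns the first maximizing vertex in a fixed order.

**The losses.** Write points as $(x^1,\dots,x^M,y)$ with $x^j\in\mathbb R^l$. Draw independent uniform vectors $s_1,\dots,s_M\in\{\pm1\}^l$. Use $M$ phases of $\lfloor T/M\rfloor$ rounds, followed by zero losses. In phase $j$ the loss is
$$f=\tfrac14(1+\psi_j)^2,\qquad\psi_j=\epsilon-s_j^\top x^j/\sqrt l+\|y\|^{2/\kappa}.$$
On $\mathcal K$ we have $0\le\psi_j\le1$ and $\|\nabla\psi_j\|\le\sqrt2$, so $\|\nabla f\|\le2$. For $\kappa=1$ we also have $\nabla^2f\preceq3I$.

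To check curvature, take $p,u\in\mathcal K$ and put $\Delta=\nabla\psi_j(p)^\top(u-p)$. Then $\psi_j(u)\ge\psi_j(p)+\Delta\ge-\frac14$, and hence
$$f(u)\ge\tfrac14(1+\psi_j(p)+\Delta)^2=f(p)+\nabla f(p)^\top(u-p)+\tfrac14\Delta^2.$$
Since $|\nabla f(p)^\top(u-p)|\le|\Delta|$, Assumption 1 holds.

Let $u^*$ have $x^j=\epsilon s_j/\sqrt l$ for all $j$, and uniform $y$. It minimizes every loss, and $\psi_j(u^*)\le1/(2\sqrt N)\le\epsilon/32$.

**Plays lie in the hull of earlier answers.** For each nonempty set $V$ of vertices, consider $\operatorname{conv}V$ with the induced order and the same losses. This is a valid instance, because radius and width can only decrease. There are finitely many choices of $V$ and of the signs. So for almost every random seed, the learner is feasible on all these instances.

Fix such a seed, and let $V$ be the set of answers received before a given play on $\mathcal K$. The run on $\operatorname{conv}V$ is identical up to that play. The play therefore lies in $\operatorname{conv}V$.

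**Many phases are costly.** Call an answer *old* for phase $j$ if it was received before the first loss of that phase was revealed. Let $Q_j$ count the later answers received before the last play of the phase. Then $\sum_jQ_j\le Q$.

Call phase $j$ *costly* if $Q_j\le\epsilon^{-\kappa}$ and every old answer has $s_j^\top x^j/\sqrt l\le\epsilon/2$. The first condition fails in at most $Q\epsilon^\kappa\le M/4$ phases. Old answers are independent of $s_j$. By Hoeffding's inequality, the second condition thus fails with probability at most $Qe^{-l/8}\le\frac14$. The expected number of costly phases is at least $M/2$.

Write a play in a costly phase as a convex combination of answers. There are two cases.

- If old answers have weight at least $\frac12$, then $\psi_j\ge\epsilon/4$, because the affine part of $\psi_j$ is nonnegative on $\mathcal K$.
- Otherwise $y$ has mass at least $\frac14$ on at most $Q_j$ coordinates. Then $\|y\|\ge\epsilon^{\kappa/2}/4$, and $\psi_j\ge\epsilon/16$.

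In both cases the loss exceeds that of $u^*$ by at least $\frac12(\epsilon/16-\epsilon/32)=\epsilon/64$. All other rounds contribute nonnegative regret. Hence
$$\mathbb E\mathcal R_T\ge\frac M2\cdot\frac T{2M}\cdot\frac\epsilon{64}=\frac{\epsilon T}{256}.$$
Some fixed choice of signs attains this bound. This proves item 3 and the first part of item 2.

**Adaptive squared losses.** Take $\kappa=2$, and let $y_t$ be the simplex part of the current play. Replace $\|y\|$ in $\psi_j$ by $y_t^\top y/\|y_t\|$. The loss is now the square of an affine function, and it satisfies Assumption 1 by the same calculation. Its value at the play is unchanged, and its value at $u^*$ does not increase. The same lower bound follows. ∎

## Appendix E. Auxiliary Lemmas

The parameters are as in (2).

**Lemma 4.** *Let $\|e\|\le G$, $0<\chi\le1$, $|s|\le\chi$, $0\le\tau\le7\chi$, and $\Sigma-\tau ee^\top\succeq\sigma^2I$. Let $p=\mathcal N(\theta,\Sigma)$ and $p'=\mathcal N(\theta+se,\Sigma-\tau ee^\top)$. Outside a set of mass at most $\gamma\delta/8$ under both distributions, the ratios $p/p'$ and $p'/p$ are within $2\chi LG/\sigma$ of one.*

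**Proof.** Assume $e\ne0$. Put $\kappa=LG/\sigma\le0.01$ and $\omega=\|e\|_{\Sigma^{-1}}\le\kappa/L$. After whitening by $\Sigma^{-1/2}$, the two distributions differ only in the coordinate $\xi=e^\top\Sigma^{-1}(\zeta-\theta)/\omega$. Its law is $\mathcal N(0,1)$ under $p$ and $\mathcal N(a,1-u)$ under $p'$, where
$$|a|=|s|\omega\le\chi\kappa/L,\qquad u=\tau\omega^2\le0.07\chi\kappa/L^2.$$
For $|\xi|\le L$,
$$\Big|\log\frac{p'}p\Big|=\Big|-\frac12\log(1-u)+\frac{2a\xi-a^2-u\xi^2}{2(1-u)}\Big|\le1.2\chi\kappa,$$
and $\exp(1.2\chi\kappa)-1\le2\chi\kappa$. Under either law, the event $|\xi|>L$ has probability at most
$$2\exp(-L^2/3)=2(2Q)^{-12}\le\gamma\delta/8.\qquad∎$$

**Lemma 5.** *Let $\|e\|\le G$, $|s|\le1$, $\tau\in[6,7]$, and $C-\tau ee^\top\succeq2\sigma^2I$. With $z=\nabla\Psi_C(\theta)$ and $H=\nabla^2\Psi_C(\theta)$,*
$$\Psi_{C-\tau ee^\top}(\theta+se)\le\Psi_C(\theta)+se^\top z-2e^\top He+\delta GR.$$

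**Proof.** For $|s'|\le1$ and $0\le\tau'\le\tau$, let $\Phi(s',\tau')=\Psi_{C-\tau'ee^\top}(\theta+s'e)$ and $\phi=\partial_{s'}^2\Phi$. The heat equation gives $\partial_{\tau'}\Phi=-\phi/2$.

The value $\phi(s',\tau')$ is the expectation of $e^\top\nabla^2\Psi_{\sigma^2I}(\zeta)e$ under
$$\zeta\sim\mathcal N(\theta+s'e,\ C-\sigma^2I-\tau'ee^\top).$$
By (1) the integrand lies in $[0,G^2R/\sigma]\subseteq[0,GR]$. Put $\phi_0=\phi(0,0)=e^\top He$. Lemma 4 with $\chi=1$ gives
$$0.98\phi_0-\delta GR/8\le\phi(s',\tau')\le1.02\phi_0+\delta GR/8.$$
Therefore
$$\begin{aligned}\Phi(s,\tau)-\Phi(0,0)-se^\top z&=\int_0^s(s-s')\phi(s',0)\,ds'-\frac12\int_0^\tau\phi(s,\tau')\,d\tau'\\&\le(0.51-2.94)\phi_0+\delta GR/2.\qquad∎\end{aligned}$$

**Lemma 6.** *Let $2\sigma^2I\preceq C\preceq9\sigma^2I$, $\zeta\sim\mathcal N(\theta,C)$ and $H=\nabla^2\Psi_C(\theta)$. For every $e$,*
$$\operatorname{Var}(e^\top v(\zeta))\le13\sigma R\,e^\top He.$$

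**Proof.** We use the standard Brownian representation of a Gaussian variance. Let $(W_s)_{s\in[0,1]}$ be a Brownian motion with covariance $C$ per unit time. For $s<1$ put
$$X_s=e^\top\nabla\Psi_{(1-s)C}(\theta+W_s),\qquad H_s=\nabla^2\Psi_{(1-s)C}(\theta+W_s).$$
Then $X_s$ is the conditional expectation of $e^\top v(\theta+W_1)$ given the path up to time $s$. It is a bounded martingale that converges to this variable, and Itô's formula gives $dX_s=e^\top H_s\,dW_s$. Hence
$$\operatorname{Var}(e^\top v(\zeta))=\int_0^1\mathbb E[e^\top H_sCH_se]\,ds.$$
By (1), $0\preceq H_s\preceq\frac R{\sigma\sqrt{2(1-s)}}I$. It follows that
$$H_sCH_s\preceq9\sigma^2H_s^2\preceq\frac{9\sigma R}{\sqrt{2(1-s)}}H_s.$$
Differentiating $\Psi_C(\theta)=\mathbb E\Psi_{(1-s)C}(\theta+W_s)$ twice gives $\mathbb EH_s=H$. The integral is thus at most $9\sqrt2\,\sigma R\,e^\top He\le13\sigma R\,e^\top He$. ∎
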